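\documentclass[oneside,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{mexample}{Motivational Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{F^{\mathrm{lo}}}
\newcommand{\hi}{F^{\mathrm{hi}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PCE}{\textsc{PCE-Coherence}}
\newcommand{\PCEx}{\textsc{PCE-Extension}}

\title{A sharp threshold for the coherence of probabilistic constraints\\
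on mixed equilibria of Gaussian games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An observer who assigns probabilities to the actions in a game is
coherent if some lottery over Nash equilibria produces those probabilities. We
ask how restrictive coherence is in a typical game. We consider mixed equilibria
of games with $n$ players, a fixed number $s\ge2$ of actions each, and
independent standard Gaussian utilities. Let $m^*=2n/((s-1)\log_s n)$. With
probability tending to one, every prescription of pure actions that leaves
$(1+\eps)m^*$ players free extends to an exact equilibrium. Hence every
satisfiable set of probabilistic constraints that leaves this many players
unmentioned is coherent. Both statements fail at $(1-\eps)m^*$. An observer who
assigns probabilities to all actions is, with probability tending to one,
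coherent whenever these are all at least $C/\sqrt n$, and this order is optimal.
We also determine the critical curve between the two regimes.
\end{abstract}

\section{Introduction}

Every finite game has a Nash equilibrium in mixed strategies~\cite{Nash}, and
many games have several. An outsider who knows only that some equilibrium will
be played is therefore uncertain about the actions. Preto, Ferm\'e and
Finger~\cite{PFF} model this situation by an \emph{observable game}: a game
together with constraints on the probabilities of its actions. The constraints
are \emph{coherent} if some lottery over the equilibria satisfies them. An
observer who accepts bets at incoherent probabilities can be made to lose in
expectation at every equilibrium.

Deciding coherence is NP-complete in the settings studied in~\cite{PFF}. For
typical instances, that paper appeals to the phase transition seen in
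experiments on probabilistic satisfiability (PSAT)~\cite{FDB}. Those experiments
concern random formulas, however, and they do not tell us what happens in a
random game.

\begin{mexample}
Each of $n$ firms will either hold or cut its price. Profits depend on all $n$
decisions, and we model their lack of structure by drawing them independently
from a Gaussian distribution. An analyst publishes a forecast without looking at
the profits. A rival knows the profits and all the equilibria, and wants to bet
against the forecast.

Our results say the following for large $n$. If the analyst stays silent on
slightly more than $2n/\log_2 n$ firms, she may announce any decisions of the
others as certain, and the rival has no safe bet. If she stays silent on slightly
fewer, he has one. She may also cover all the firms, provided that she gives each
decision probability at least $C/\sqrt n$.
\end{mexample}

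We study two questions for games with $n$ players, a fixed number $s$ of actions
each, and independent standard Gaussian utilities. Mixed equilibria are allowed.
\begin{description}
\item[The Scope Question] How many players can an observer talk about before
equilibrium imposes any restriction beyond the laws of probability?
\item[The Confidence Question] If the observer talks about every player, how
close to certainty can the probabilities safely be?
\end{description}
Put
\[
m^*=\frac{2n}{(s-1)\log_s n}.
\]
The answers below hold with probability tending to one.
\begin{itemize}
\item The threshold for the scope is $n-(1+o(1))m^*$ players
(Theorem~\ref{thm:scope}).
\item Every assignment with all probabilities at least $C/\sqrt n$ is coherent,
and this fails for a small enough constant. In fact, every mixed-strategy
profile is within $C/\sqrt n$ of an exact equilibrium in all but $O(\log n)$
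coordinates (Theorem~\ref{thm:conf}).
\item For fixed $0<\beta<1/2$, consider the players all of whose actions receive
probability at least $n^{-\beta}$. The number of such players needed to
guarantee coherence is $(1+o(1))m^*/(1-2\beta)$ (Theorem~\ref{thm:curve}).
\end{itemize}
The coherence statements hold for all the constraints concerned simultaneously,
even those chosen after seeing the game. The matching incoherence statements
concern constraints fixed in advance.

Section~\ref{sec:prelim} recalls observable games, and Section~\ref{sec:model}
introduces the random model. Section~\ref{sec:locate} shows where its equilibria
are. Section~\ref{sec:phase} derives the three theorems, and
Section~\ref{sec:related} discusses earlier work and the origin of our methods.

\section{Preliminaries}\label{sec:prelim}

A \emph{game} has players $[n]=\{1,\dots,n\}$, pairwise disjoint action sets
$A_1,\dots,A_n$, and utility functions $u_i:A\to\R$, where
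$A=A_1\times\dots\times A_n$. A \emph{mixed-strategy profile} $\sigma$ consists
of a probability distribution $\sigma_j$ on each $A_j$, and the players
randomize independently. It is a \emph{(Nash) equilibrium} if each player uses
only actions that maximize her expected utility. We identify an action with the
distribution concentrated on it.

A set $\Pi$ of \emph{probabilistic constraints on equilibria} (PCE) consists of
finitely many conditions $P(\varphi)\bowtie p$, where
${\bowtie}\in\{\le,=,\ge\}$, $p\in[0,1]$, and $\varphi$ is a Boolean formula whose
atoms are actions. These are the generalized PCE of~\cite{PFF}; in the basic
version each $\varphi$ is a single action. The set $\Pi$ is \emph{coherent} if it
is satisfied by the distribution $P$ on $A$ obtained by drawing an equilibrium
from some finitely supported lottery and then playing it. \PCE\ is the problem of
deciding this. \PCEx\ asks for the least and greatest values
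$\underline P(\psi)$ and $\overline P(\psi)$ that such distributions give to a
further formula $\psi$. We allow real utilities and probabilities, whereas
\cite{PFF} works with rational ones.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for
the operator norm, and $\TV$ for total variation distance.

\section{Formalizing the questions}\label{sec:model}

Throughout, $s\ge2$ is fixed and $d=s-1$, so that $m^*=2n\ln s/(d\ln n)$. The
letter $C$ denotes positive constants that depend only on $s$ and may change from
line to line.

\begin{definition}[Gaussian game]
In the game $G_n$, each of the $n$ players has $s$ actions, and the $ns^n$
utilities $u_i(a)$ are independent $N(0,1)$ variables.
\end{definition}

We use $\Pr$ and $\E$ for the randomness of the game, and keep $P$ for the
observer. An event holds \emph{with high probability} (w.h.p.) if its probability
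is at least $1-e^{-\gamma n}$ for all large $n$, where $\gamma>0$ depends only on
$s$ and on the fixed parameters $\eps,\beta$ of the statement.

\begin{definition}[Scope]
A set of PCE \emph{mentions} player $j$ if an action in $A_j$ occurs in it. It is
\emph{satisfiable} if some probability distribution on $A$ satisfies it.
\end{definition}

Satisfiability is a PSAT condition which does not involve the utilities. It is
necessary for coherence, and the Scope Question asks when it is sufficient.

\begin{definition}[Hedging]
A \emph{complete assignment} $p$ consists of a distribution $p_j$ on each $A_j$.
It stands for the constraints $P(a)=p_j(a)$, for all $j$ and $a\in A_j$. Player
$j$ is \emph{$\delta$-hedged} in $p$ if $p_j(a)\ge\delta$ for all $a\in A_j$.
\end{definition}

A complete assignment is coherent if and only if it lies in the convex hull of
the equilibria, viewed as points of $\R^{ns}$. This hull is compact.

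\begin{example}\label{ex:pure}
Fix $a_j\in A_j$ for each $j$, and let $\Pi_k=\{P(a_j)=1: j\le k\}$. Each action
profile of $G_n$ is an equilibrium with probability $s^{-n}$. So if only pure
equilibria were allowed, $\Pi_k$ would be coherent with probability at most
$s^{-k}$. We will see that with mixed equilibria it stays coherent until $n-k$
falls to about $m^*$.
\end{example}

\section{Locating the equilibria}\label{sec:locate}

Suppose that $m$ players mix, each within distance about $\ell$ of a given
strategy, and that the other $K$ players use given actions. The indifference
equations of the mixing players have roughly $(\ell\sqrt m)^{dm}$ solutions in
expectation. At each solution, the other players are all best responding with
probability $s^{-K}$. Comparing these two quantities suggests our thresholds. To
prove them, we show the following.
\begin{itemize}
\item If the first quantity comfortably exceeds $s^K$, such an equilibrium exists
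with a probability that is not too small.
\item At the cost of giving up control of $O(\log n)$ players, this holds near all
profiles at once.
\item A weighted first moment excludes equilibria on the other side of the
threshold.
\end{itemize}

\subsection{A random polynomial system}\label{sec:system}

Let $m\ge2$, $K\ge0$ and $N=dm$. Write points of $\R^N$ as $y=(y_1,\dots,y_m)$
with $y_j\in\R^d$. For $v\in\R^d$, let $z(v)=(1,v)/\sqrt{1+|v|^2}\in\R^s$. Define
\begin{align*}
F_{ik}(y)&=\Big\langle \xi_{ik},\ \bigotimes_{j\ne i}z(y_j)\Big\rangle
 &&(i\in[m],\ k\in[d]),\\
H_{rk}(y)&=\Big\langle \zeta_{rk},\ \bigotimes_{j}z(y_j)\Big\rangle
 &&(r\in[K],\ k\in[s]),
\end{align*}
where all entries of all the tensors $\xi_{ik},\zeta_{rk}$ are independent
$N(0,1)$ variables. Call $y$ \emph{stable} if $H_{r1}(y)\ge H_{rk}(y)$ for all
$r,k$. Stable zeros of $F:\R^N\to\R^N$ will correspond to equilibria.

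These Gaussian fields are independent and have variance one. Between two points
$y,y'$, the correlation of $F_{ik}$ is
$\rho_i=\prod_{j\ne i}\ip{z(y_j),z(y'_j)}$, and that of $H_{rk}$ is
$\rho=\prod_j\ip{z(y_j),z(y'_j)}$. Put $\Delta=|y-y'|$ and
$\Delta_i^2=\Delta^2-|y_i-y_i'|^2$.

\begin{lemma}\label{lem:basic}
Suppose that $|y_j|,|y_j'|\le1/2$ for all $j$.
\begin{enumerate}[(a)]
\item We have $0<\rho_i\le e^{-\Delta_i^2/4}$ and $0<\rho\le e^{-\Delta^2/4}$.
\item The point $y$ is stable with probability $s^{-K}$. Both $y$ and $y'$ are
stable with probability at most $s^{-2K}(1+d\rho)^K$.
\item The Jacobian matrix $DF(y)$ is independent of $F(y)$, and
$\Pr(|\det DF(y)|<\tau^N)\le2N\tau$ for every $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|v|,|v'|\le1/2$, the product $\ip{z(v),z(v')}$ is positive and
\[
1-\ip{z(v),z(v')}^2
=\frac{|v-v'|^2+|v|^2|v'|^2-\ip{v,v'}^2}{(1+|v|^2)(1+|v'|^2)}
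\ge\frac{|v-v'|^2}{2}.
\]
So $\ip{z(v),z(v')}\le e^{-|v-v'|^2/4}$. Multiply over $j$.

(b) The conditions for different $r$ are independent, and each has probability
$1/s$. For $\rho$-correlated standard Gaussian vectors $X,X'$ and a bounded
function $f$, the Hermite expansion gives
$\mathrm{Cov}(f(X),f(X'))\le\rho\,\mathrm{Var}f(X)$. So the condition for a given
$r$ holds at both points with probability at most $s^{-2}+\rho d s^{-2}$.

(c) The image of $Dz(v)$ is orthogonal to $z(v)$. Hence the tensor
$\bigotimes_{j\ne i}z(y_j)$ is orthogonal to its partial derivatives, and
derivatives in different blocks $j$ are orthogonal to each other. This proves the
independence. It also shows that row $(i,k)$ of $DF(y)$, which vanishes on block
$i$, has independent blocks $j\ne i$ with covariance matrices
$Dz(y_j)^{\top}Dz(y_j)$. The least eigenvalue of such a matrix is
$(1+|y_j|^2)^{-2}\ge1/4$. Different rows are independent.

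In row $(i,k)$, select the entry in column $(i+1,k)$, with $i+1$ taken modulo
$m$. Condition on all other entries. The selected entries $X_1,\dots,X_N$ are now
independent Gaussians with variance at least $1/4$, so their densities are at
most $1$. The determinant is affine in each of them, and the coefficient of
$X_1\cdots X_N$ is $\pm1$. Let $f_h(X_1,\dots,X_h)$ be the coefficient of
$X_{h+1}\cdots X_N$. Then $f_0=\pm1$, $f_N=\det DF(y)$, and $f_h-X_hf_{h-1}$ does
not depend on $X_h$. Thus $\Pr(|f_h|<\tau|f_{h-1}|)\le2\tau$, and we sum over
$h$.
\end{proof}

The next lemma is the main step. It must cover regions whose Euclidean radius $L$
stays bounded as $m$ grows. On such a region, the correlation of each of the $N$
equations between two typical points is bounded away from zero, which is an
obstacle to a direct second moment argument. We therefore condition on the
constant and linear terms. The remaining correlation is essentially quadratic in
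$\ip{y,y'}$, and so is typically of order $1/m$.

\begin{lemma}\label{lem:local}
There are $L_0$ and $m_0$, depending only on $s$, such that the following holds.
Suppose that
\[
m\ge m_0,\qquad L_0\le L\le\frac{\sqrt m}{\ln m},\qquad
s^K\le\Big(\frac{L}{(\ln L)^2}\Big)^{N},
\]
and let $W=\exp\big(sKe^{-(\ln L)^2/4}\big)$. With probability at least
$1/(27W)$, the map $F$ has a stable zero $y$ with $|y_j|\le2L/\sqrt m$ for all
$j$.
\end{lemma}

\begin{proof}
We take $L_0$ and then $m_0$ large enough for the inequalities below. The
constants $C$ do not depend on these choices. Put
\[
\ell=L/\sqrt m,\qquad R=\ln L,\qquad T=e^{m^2},\qquad \eta=T^{-9N}.
\]
The hypotheses give $\ell\le1/\ln m$ and $K\le N\log_2m$. Let $\nu$ be the
uniform distribution on
\[
Y=\{y:\ \ell/2\le|y_j|\le\ell\text{ for all }j\}.
\]
Its density is at most $(C/\ell)^N$, and $|y|\le L$ on $Y$. We first find a
stable point where all $|F_{ik}|\le\eta$, and then correct it to a zero.

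\medskip\noindent\emph{Step 1: conditioning on the affine part.}
Let $V_i(y)=\prod_{j\ne i}(1+|y_j|^2)$. On $Y$ we have
$V_i\ge(1+\ell^2/4)^{m-1}\ge e^{L^2/8}$. The function $\sqrt{V_i}\,F_{ik}$ is a
polynomial whose monomials contain at most one coordinate of each $y_j$,
$j\ne i$, and whose coefficients are independent $N(0,1)$ variables. Separating
the terms of degree at most one gives
\[
F=\lo+\hi,\qquad \lo_{ik}(y)=\frac{(g+\Gamma y)_{ik}}{\sqrt{V_i(y)}}.
\]
Here $g\in\R^N$ is a standard Gaussian vector, $\Gamma$ is a standard Gaussian
$N\times N$ matrix with its diagonal blocks replaced by zero, and $\hi$ is
independent of $(g,\Gamma)$.

A full standard Gaussian matrix has expected norm at most
$2\sqrt N$~\cite[Theorem~7.3.1]{Ver}. By Jensen's inequality, so does $\Gamma$.
By Markov's inequality, the event
\[
\mathcal A=\{|g|\le2\sqrt N,\ \|\Gamma\|\le8\sqrt N\}
\]
has probability at least $1/2$. On $\mathcal A$, every $y\in Y$ satisfies
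$|\lo(y)|\le(2+8L)e^{-L^2/16}\sqrt N\le\sqrt N$. Also
$\mathrm{Var}\,\lo_{ik}(y)\le(1+L^2)e^{-L^2/8}\le1/2$, so
$\mathrm{Var}\,\hi_{ik}(y)\in[1/2,1]$.

Let $I(y)$ be the indicator of $\max_{i,k}|F_{ik}(y)|\le\eta$, and let
$q(y)=\E[I(y)\mid g,\Gamma]$. On $\mathcal A$, the condition $I(y)=1$ says that
$\hi(y)$ lies in a certain cube of side $2\eta$, contained in the ball of radius
$2\sqrt N$ about the origin. The density of $\hi(y)$ on that ball is at least
$(2\pi)^{-N/2}e^{-4N}$. Hence
\begin{equation}\label{eq:q}
q(y)\ge(\eta/C)^N\qquad\text{on }\mathcal A.
\end{equation}
Let $\chi(y)$ be the indicator that $y$ is stable, and define
\[
Z=\one_{\mathcal A}\,s^K\int_Y\frac{I(y)\chi(y)}{q(y)}\,d\nu(y).
\]
Then $\E Z=\Pr(\mathcal A)\ge1/2$. Since $\chi$ is independent of $F$,
\begin{equation}\label{eq:second}
\E Z^2=\iint
\E\Big[\one_{\mathcal A}\frac{I(y)I(y')}{q(y)q(y')}\Big]\cdot
s^{2K}\E[\chi(y)\chi(y')]\;d\nu(y)\,d\nu(y').
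\end{equation}

\medskip\noindent\emph{Step 2: pairs with $\Delta\ge R$.}
By Lemma~\ref{lem:basic}(a,b), the second factor in~\eqref{eq:second} is at most
$W$. To bound the first, put $w_j=\ip{y_j,y_j'}$, $t=\sum_jw_j$ and $t_i=t-w_i$.
The covariance of $\hi_{ik}(y)$ and $\hi_{ik}(y')$ is
\[
\gamma_i=\frac{\prod_{j\ne i}(1+w_j)-1-t_i}{\sqrt{V_i(y)V_i(y')}},
\]
and their correlation $\kappa_i$ satisfies $|\kappa_i|\le2|\gamma_i|$. We claim
that
\begin{equation}\label{eq:kappa}
|\kappa_i|\le\kappa:=L^{-10}\big(t^2+L^4/m\big).
\end{equation}

Put $\theta=L^{-10}/12$. As $\Delta_i^2\ge R^2-1$ and $L$ is large, both $\rho_i$
and $(1+L^2)e^{-L^2/8}$ are at most $\theta$. Since $|t_i|\le L^2$, this gives
$|\gamma_i|\le2\theta$, which proves~\eqref{eq:kappa} when $L^4>m$.

Suppose instead that $L^4\le m$. We have $|w_j|\le\ell^2\le1/2$, so
$w_j-w_j^2\le\ln(1+w_j)\le w_j$ and
\[
e^{t_i-L^4/m}\le\prod_{j\ne i}(1+w_j)\le e^{t_i}.
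\]
Moreover $|e^{t_i}-1-t_i|\le\max(1,e^{t_i})\,t_i^2/2$ and
$t_i^2/2\le t^2+\ell^4$. Therefore
\[
|\gamma_i|
\le\frac{2\max(1,e^{t_i})}{\sqrt{V_i(y)V_i(y')}}\Big(t^2+\frac{L^4}{m}\Big)
\le2\max\big(e^{-L^2/8},e\rho_i\big)\Big(t^2+\frac{L^4}{m}\Big)
\le2e\theta\Big(t^2+\frac{L^4}{m}\Big).
\]
As $4e<12$, this completes the proof of~\eqref{eq:kappa}. Note that
$\kappa\le2L^{-6}\le1/2$.

For two standard Gaussians with correlation $\kappa_i$, the ratio of the joint
density at $(u,v)$ to the product of the marginal densities is
\[
\frac1{\sqrt{1-\kappa_i^2}}
\exp\frac{2\kappa_iuv-\kappa_i^2(u^2+v^2)}{2(1-\kappa_i^2)}
\le\exp\big(\kappa(1+u^2+v^2)\big).
\]
Apply this to the $N$ independent pairs $(\hi_{ik}(y),\hi_{ik}(y'))$, rescaled to
have unit variances. On $\mathcal A$, each point of the two rescaled cubes from
Step~1 has squared norm at most $8N$. So the first factor in~\eqref{eq:second} is
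at most $e^{17N\kappa}$.

Under $\nu\otimes\nu$ the $w_j$ are independent, symmetric and bounded by
$\ell^2$. Hence $\iint e^{xt}\,d\nu\,d\nu\le e^{x^2L^4/(2m)}$ for all real $x$.
Averaging over $x\sim N(0,2\lambda)$ gives
$\iint e^{\lambda t^2}d\nu\,d\nu\le(1-2\lambda L^4/m)^{-1/2}$ for
$0\le\lambda<m/(2L^4)$. Thus the pairs with $\Delta\ge R$ contribute at most
\[
W\iint e^{17N\kappa}\,d\nu\,d\nu
\le We^{17dL^{-6}}\big(1-34dL^{-6}\big)^{-1/2}\le2W.
\]

\medskip\noindent\emph{Step 3: pairs with $\Delta<R$.}
By~\eqref{eq:q}, the integrand in~\eqref{eq:second} is at most
$s^K(C/\eta)^{2N}\E[I(y)I(y')]$, where the expectation is unconditional.
Lemma~\ref{lem:basic}(a) gives
\[
1-\rho_i^2\ge1-e^{-\Delta_i^2/2}\ge\frac{\Delta_i^2}{2+\Delta_i^2}
\ge\frac{\Delta_i^2}{3R^2}.
\]
Write $y'-y=\Delta\omega$ with $|\omega|=1$, and let
$h_i=(1-|\omega_i|^2)^{1/2}$, so that $\Delta_i=h_i\Delta$. Conditioning
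$F_{ik}(y')$ on $F_{ik}(y)$, we get
\[
\E[I(y)I(y')]
\le\prod_{i=1}^m\Big(\eta\min\Big\{1,\frac{\eta}{\sqrt{1-\rho_i^2}}\Big\}\Big)^d
\le\Big(\frac{\sqrt3R\eta^2}{\max(\eta,\Delta)}\Big)^N\prod_{i=1}^mh_i^{-d}.
\]
At most one $i$ has $h_i^2<1/2$, so $\prod_ih_i^{-d}\le2^{N/2}\sum_ih_i^{-d}$.
For $\omega$ uniform on the sphere, $h_i^2$ has the beta distribution with
parameters $(N-d)/2$ and $d/2$. The mean of $h_i^{-d}$ is therefore the ratio of
beta functions $\mathrm B(\frac{N-2d}2,\frac d2)/\mathrm B(\frac{N-d}2,\frac d2)$,
which tends to $1$ as $m\to\infty$.

Now integrate over $y'$ in polar coordinates about $y$. The unit sphere has area
at most $(C/\sqrt N)^N$, and $\nu$ has density at most $(C\sqrt m/L)^N$. The
pairs with $\Delta<R$ thus contribute at most
\[
s^K\Big(\frac{CR}{L}\Big)^Nm\int_0^R\frac{x^{N-1}\,dx}{\max(\eta,x)^N}
\le\Big(\frac CR\Big)^Nm\,\big(1+\ln R+9Nm^2\big)\le1.
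\]
Here we used $s^K\le(L/R^2)^N$ and took $\ln L_0\ge2C$. Together with Step~2,
this proves $\E Z^2\le3W$.

\medskip\noindent\emph{Step 4: discarding degenerate points.}
Let $\mathcal B$ be the event that all the tensors $\xi_{ik},\zeta_{rk}$ have
norm at most $T$. By Markov's inequality,
$\Pr(\mathcal B^c)\le(N+sK)s^m/T^2$. Since $W\le e^{sK}=e^{O(m\log m)}$, the
Cauchy--Schwarz inequality gives $\E[Z\one_{\mathcal B^c}]=o(1)$ as $m\to\infty$,
uniformly in $L$ and $K$.

Call $y$ \emph{degenerate} if $|\det DF(y)|<T^{-N}$, or if
$|H_{r1}(y)-H_{rk}(y)|<1/T$ for some $r$ and some $k\ne1$. By
Lemma~\ref{lem:basic}(c), this event is independent of $I(y)$ and has probability
at most $(2N+sK)/T$. By~\eqref{eq:q} and $\E I(y)\le\eta^N$, degenerate points
contribute at most $s^KC^N(2N+sK)/T=o(1)$ to $\E Z$.

Let $\mathcal E$ be the event that $\mathcal B$ holds and that some stable,
nondegenerate $y\in Y$ has $I(y)=1$. We have shown that
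$\E[Z\one_{\mathcal E}]\ge1/2-o(1)\ge1/3$. By the Cauchy--Schwarz inequality,
$\Pr(\mathcal E)\ge1/(27W)$.

\medskip\noindent\emph{Step 5: an exact zero.}
Assume $\mathcal E$, and take such a point $y$. On the convex set where all
blocks have norm at most $1$, the first and second partial derivatives of all
$F_{ik}$ and $H_{rk}$ are bounded by $CT$. On this set, therefore, $\|DF\|$ and
the Lipschitz constants of $DF$ and of each $H_{rk}$ are at most $T^2$. In
particular,
\[
\|DF(y)^{-1}\|\le\frac{\|DF(y)\|^{N-1}}{|\det DF(y)|}\le T^{3N-2}.
\]
On the closed ball of radius $r_0=T^{-3N}/2$ about $y$, the map
$x\mapsto x-DF(y)^{-1}F(x)$ is $\frac12$-Lipschitz. It moves $y$ by at most
$T^{3N}\sqrt N\eta\le r_0/2$. So it has a fixed point $y^*$ in that ball, and
$F(y^*)=0$. Each difference $H_{r1}-H_{rk}$ changes by at most $2T^2r_0<1/T$
between $y$ and $y^*$, so $y^*$ is stable. Finally,
$|y_j^*|\le\ell+r_0\le2\ell$.
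\end{proof}

\subsection{Equilibria near every profile}

To pass from one region to all regions, we need a very small failure probability.
We obtain it from independent trials, which differ in the actions of
\[
b=\lceil3\log_sn\rceil+1
\]
players. Call a pair $(m,L)$ \emph{admissible} if $m$ is an integer with
$\sqrt n\le m\le n-b$ and
\[
L_0\le L\le\frac{\sqrt m}{\ln m},\qquad
s^{n-m}\le\Big(\frac L{(\ln L)^2}\Big)^{dm},\qquad
s(n-m)e^{-(\ln L)^2/4}\le\ln n.
\]

\begin{proposition}\label{prop:near}
Let $n$ be large and let $(m,L)$ be admissible. With probability at least
$1-e^{-n}$, the game $G_n$ has the following property. For all disjoint sets
$M,B$ of players with $|M|=m$ and $|B|=b$, and every mixed-strategy profile $x$
that is pure outside $M\cup B$, there is an equilibrium $\sigma$ with
\[
\sigma_j=x_j\quad(j\notin M\cup B),\qquad
\TV(\sigma_j,x_j)\le\frac{8sL}{\sqrt m}\quad(j\in M).
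\]
\end{proposition}

\begin{proof}
Put $\ell=L/\sqrt m$ and $K=n-m$. Fix $M$, $B$ and $x$, and suppose first that
all probabilities in $x$ are multiples of $1/n$.

For $j\in M$, let $c_j=x_j+4\ell\one$, where $\one$ is the all-ones vector. Then
$|c_j|\le3/2$ for large $n$. Choose an orthogonal $s\times s$ matrix $O_j$ with
first column $c_j/|c_j|$. If $|y_j|\le2\ell$, then $O_jz(y_j)$ is a positive
multiple of $x_j+e_j$, where
\[
e_j=4\ell\one+|c_j|\,O_j(0,y_j)\in[\ell,7\ell]^s.
\]
Normalizing it to have sum one gives a mixed strategy $\sigma_j(y)$ with
$\TV(\sigma_j(y),x_j)\le7s\ell$.

Let $\alpha$ be an action profile of the players in $B$. Consider the profile in
which $M$ plays $\sigma(y)$, $B$ plays $\alpha$, and the others follow $x$. For
$i\in M$, take the vector of expected utilities of her $s$ actions, and take its
inner products with an orthonormal basis of $\one^\perp$. Up to a positive
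factor, these $d$ numbers have the form $F_{ik}(y)$. They vanish exactly when $i$
is indifferent among all her actions. For a player $r\notin M$, list her
prescribed action first. Up to a common positive factor, the expected utilities
of her actions have the form $H_{rk}(y)$.

The tensors involved are obtained from disjoint arrays of utilities by orthogonal
transformations and deletion of coordinates. So they have the joint law of
Section~\ref{sec:system}. A stable zero with all $|y_j|\le2\ell$ gives an
equilibrium. By Lemma~\ref{lem:local} and admissibility, one exists with
probability at least $1/(27n)$.

Label each action set by the integers modulo $s$, and use only those $\alpha$
whose labels sum to zero. There are $s^{b-1}\ge n^3$ of them, and any two differ
in at least two coordinates. If $i\notin B$, the trial for $\alpha$ reads $u_i$
only at profiles that agree with $\alpha$ on $B$. If $i\in B$, it reads $u_i$
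only at profiles that agree with $\alpha$ on $B\setminus\{i\}$. Different trials
thus read disjoint sets of utilities, and are independent. They all fail with
probability at most $e^{-n^2/27}$.

There are at most $3^n(n+1)^{sn}$ choices of $M$, $B$ and $x$. With probability
at least $1-e^{-n}$, some trial succeeds for each of them. For a general $x$,
first round each $x_j$ to a distribution whose probabilities are multiples of
$1/n$. This leaves pure strategies unchanged and costs at most $s/n\le s\ell$ in
total variation.
\end{proof}

We have no control over the players in $B$. However, a lottery over equilibria
can spread this exception over many different sets $B$.

\begin{lemma}\label{lem:hull}
Suppose that a game has the property in Proposition~\ref{prop:near}, and let
$\delta=8sL/\sqrt m+b/m$. Then every complete assignment with at least $m+b$
players that are $\delta$-hedged is coherent.
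\end{lemma}

\begin{proof}
Let $p$ be such an assignment, and let $Q$ be a set of $m+b$ of its
$\delta$-hedged players. By the separation theorem, it suffices to show that each
linear functional $f(x)=\sum_j\ip{f_j,x_j}$ satisfies $f(\bar\sigma)\ge f(p)$ for
some average $\bar\sigma$ of equilibria.

Choose $a_j\in A_j$ maximizing $f_j$, for each $j$. The set $Q$ contains
$\lfloor m/b\rfloor+1\ge m/b$ disjoint subsets $B$ of size $b$. For each of them,
take the equilibrium given by $M=Q\setminus B$ and $x=a$. Let $\bar\sigma$ be
their average.

For $j\notin Q$ we have $\bar\sigma_j=a_j$, so
$\ip{f_j,\bar\sigma_j}\ge\ip{f_j,p_j}$. A player $j\in Q$ lies in at most one of
the sets $B$, so $\bar\sigma_j(a_j)\ge1-\delta$. Since $p_j$ puts mass at least
$\delta$ on a minimizer of $f_j$,
\[
\ip{f_j,\bar\sigma_j}\ge(1-\delta)\max f_j+\delta\min f_j\ge\ip{f_j,p_j}.
\]
Summing over $j$ finishes the proof.
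\end{proof}

We will use two choices of parameters.

\begin{lemma}\label{lem:param}
The following pairs are admissible for all large $n$.
\begin{enumerate}[(a)]
\item $m=n-b$ and $L=L_1$, for a suitable constant $L_1$ depending only on $s$.
\item $m=\lceil(1+\eps)m^*/(1-2\beta)\rceil-b$ and $L=n^{-\beta}\sqrt m/\ln n$,
for fixed $\eps>0$ and $\beta\in[0,1/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $n-m=b\le5\ln n$. It suffices to take $L_1\ge L_0$ with
$L_1\ge2(\ln L_1)^2$ and $5se^{-(\ln L_1)^2/4}\le1$.

(b) Here $\ln L=(\frac12-\beta-o(1))\ln n$. So $e^{-(\ln L)^2/4}$ decays faster
than any power of $n$, and $dm\ln\big(L/(\ln L)^2\big)=(1+\eps-o(1))\,n\ln s$. The
remaining conditions are immediate.
\end{proof}

\subsection{Regions without equilibria}

We use the Kac--Rice formula \cite[Theorem~6.2 and Proposition~6.5]{AW}. Let
$\Phi$ be a Gaussian field with $C^2$ paths from an open subset of $\R^D$ to
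$\R^D$, such that each $\Phi(x)$ has a nondegenerate distribution, with density
$\pi_x$. Then the expected number of zeros of $\Phi$ in a Borel set $U$ is
\[
\int_U\E\big[\,|\det \Phi'(x)|\ \big|\ \Phi(x)=0\big]\,\pi_x(0)\,dx.
\]
By a change of variables, the same holds on an open subset of a product of
spheres, with orthonormal tangent frames and surface measure. The next lemma is a
weighted estimate along the lines of McLennan's computation of the expected
number of equilibria~\cite{McL}.

\begin{lemma}\label{lem:first}
Fix $a\in A$ and $\lambda_1,\dots,\lambda_n>0$. Summing over all equilibria
$\sigma$ of $G_n$, we have
\[
\E\sum_\sigma\exp\Big(-\sum_j\lambda_j\big(1-\sigma_j(a_j)\big)\Big)
\le\prod_{j=1}^n\Big(\frac1s+C\frac{\sqrt n}{\lambda_j}
+C\Big(\frac{\sqrt n}{\lambda_j}\Big)^d\Big).
\]
\end{lemma}

\begin{proof}
Fix supports $S_j\subseteq A_j$. Let $Q=\{j:|S_j|\ge2\}$ and
$D=\sum_j(|S_j|-1)\le dn$. For $j\in Q$, represent $\sigma_j$ by
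$\sigma_j/|\sigma_j|$, which lies in the positive part $\Omega_{S_j}$ of the unit
sphere of $\R^{S_j}$.

As in the proof of Proposition~\ref{prop:near}, the players in $Q$ are
indifferent within their supports exactly at the common zeros of $D$ independent
unit-variance Gaussian fields on $\prod_{j\in Q}\Omega_{S_j}$. By the
orthogonality used in Lemma~\ref{lem:basic}(c), their Jacobian matrix in
orthonormal frames is independent of their values, and its entries are zeros and
independent $N(0,1)$ variables. Its expected squared determinant is therefore at
most $D!\le(dn)^D$. So the expected number of zeros in a set $U$ is at most
$(dn)^{D/2}\,\mathrm{vol}(U)$.

The utilities of the players outside $Q$ are independent of these fields. At any
given zero, those players are all best responding with probability
$s^{-(n-|Q|)}$. This also covers $Q=\varnothing$, where there is a single
candidate. Summing over the supports, we bound the expectation in the statement
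by
\[
\prod_{j=1}^n\Big(\frac{1+de^{-\lambda_j}}s
+\sum_{S\subseteq A_j,\ |S|\ge2}(dn)^{(|S|-1)/2}
\int_{\Omega_S}e^{-\lambda_j(1-\sigma_j(a_j))}\,d\mathrm{vol}\Big).
\]
Each integral is at most $C\lambda_j^{-(|S|-1)}$. If $a_j\in S$, this follows by
using the probabilities of the other actions in $S$ as coordinates, since the
change of variables has bounded Jacobian. If $a_j\notin S$, the integrand is the
constant $e^{-\lambda_j}$, and the bound is clear. Finally,
$e^{-\lambda_j}\le1/\lambda_j$, and $x^k\le x+x^d$ for $x>0$ and $1\le k\le d$.
\end{proof}

\begin{proposition}\label{prop:far}
Fix $\eps\in(0,1)$ and $\beta\in[0,1/2)$. There is $c>0$ such that the following
holds for each fixed $a\in A$ and each fixed set $M$ of at most
$(1-\eps)m^*/(1-2\beta)$ players. W.h.p., every coherent complete assignment $p$
for $G_n$ satisfies
\begin{equation}\label{eq:bet}
\sum_{j\notin M}\big(1-p_j(a_j)\big)
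+n^{\beta-1/2}\sum_{j\in M}\big(1-p_j(a_j)\big)>c\sqrt n.
\end{equation}
\end{proposition}

\begin{proof}
The left side is affine in $p$, so it suffices to consider equilibria. Let
$\Lambda\ge1$ be a constant. Apply Lemma~\ref{lem:first} with
$\lambda_j=\Lambda\sqrt n$ for $j\notin M$ and $\lambda_j=\Lambda n^\beta$ for
$j\in M$. The resulting bound is at most
\[
\Big(\frac1s+\frac C\Lambda\Big)^{n-|M|}\big(Cn^{d(1/2-\beta)}\big)^{|M|}
\le\exp\Big(-\eps n\ln s+\frac{Cn}\Lambda+o(n)\Big),
\]
because $|M|=o(n)$ and $|M|\,d(\frac12-\beta)\ln n\le(1-\eps)n\ln s$. Choose
$\Lambda$ so that this is at most $s^{-\eps n/2}$ for large $n$, and put
$c=\eps\ln s/(4\Lambda)$. An equilibrium violating~\eqref{eq:bet} contributes at
least $e^{-\Lambda cn}=s^{-\eps n/4}$ to the sum in Lemma~\ref{lem:first}. By
Markov's inequality, one exists with probability at most $s^{-\eps n/4}$.
\end{proof}

Inequality~\eqref{eq:bet} describes the rival's bet in the motivational example.
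He bets against each predicted action, with stakes that do not depend on the
utilities.

\section{Phase transitions for coherence}\label{sec:phase}

We begin with the Scope Question.

\begin{theorem}\label{thm:scope}
Fix $s\ge2$ and $\eps\in(0,1)$. There is $c>0$ such that the Gaussian game $G_n$
satisfies the following.
\begin{enumerate}[(a)]
\item W.h.p., for every set $J$ of at most $n-(1+\eps)m^*$ players and all
actions $(a_j)_{j\in J}$, some equilibrium has $\sigma_j=a_j$ for all $j\in J$.
Consequently, every satisfiable set of PCE that mentions at most
$n-(1+\eps)m^*$ players is coherent.
\item Fix a set $J$ of at least $n-(1-\eps)m^*$ players and actions
$(a_j)_{j\in J}$. W.h.p., every equilibrium has
$\sum_{j\in J}(1-\sigma_j(a_j))>c\sqrt n$. Consequently, the satisfiable set
$\{P(a_j)\ge1-c/\sqrt n:\ j\in J\}$ is incoherent.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use Proposition~\ref{prop:near} with the pair in Lemma~\ref{lem:param}(b) for
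$\beta=0$. At least $m+b$ players lie outside $J$, so we can choose $M$ and $B$
among them. Any action profile $x$ extending $(a_j)_{j\in J}$ then gives the
required equilibrium.

Now let $\Pi$ mention only players in $J$, and let $\mu$ be a distribution on $A$
that satisfies it. Draw $(a_j)_{j\in J}$ from the marginal of $\mu$, and play an
equilibrium that extends it. This lottery has the same marginal on $J$ as $\mu$,
so it satisfies $\Pi$.

(b) Extend $(a_j)_{j\in J}$ arbitrarily, and use Proposition~\ref{prop:far} with
$\beta=0$ and $M=[n]\setminus J$. The second term of~\eqref{eq:bet} is at most
$|M|/\sqrt n=o(\sqrt n)$. Halving $c$ gives the first claim, and averaging over a
lottery gives the second.
\end{proof}

In particular, the probability that the set $\Pi_k$ of Example~\ref{ex:pure} is
coherent falls from $1-o(1)$ to $o(1)$ as $n-k$ passes $m^*$. For constraints
within the scope of part~(a), \PCE\ is w.h.p.\ just PSAT with the requirement that
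each player choose exactly one action.

We turn to the Confidence Question.

\begin{theorem}\label{thm:conf}
For each $s\ge2$ there are $C,c>0$ such that the Gaussian game $G_n$ satisfies
the following.
\begin{enumerate}[(a)]
\item W.h.p., for every mixed-strategy profile $x$ and every set $B$ of
$\lceil3\log_sn\rceil+1$ players, some equilibrium $\sigma$ has
$\TV(\sigma_j,x_j)\le C/\sqrt n$ for all $j\notin B$.
\item W.h.p., every complete assignment whose probabilities are all at least
$C/\sqrt n$ is coherent.
\item A fixed complete assignment in which every player has an action of
probability at least $1-c/\sqrt n$ is w.h.p.\ incoherent.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:near} with the pair in Lemma~\ref{lem:param}(a). Then
$M\cup B=[n]$, which gives~(a). Lemma~\ref{lem:hull} gives~(b), since
$8sL_1/\sqrt{n-b}+b/(n-b)\le C/\sqrt n$. Part~(c) is
Theorem~\ref{thm:scope}(b) with $J=[n]$ and $\eps=1/2$.
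\end{proof}

Part~(c) includes assignments whose probabilities are all at least
$c/(d\sqrt n)$, so the order in part~(b) is optimal. The next theorem shows that
the observer may hedge on fewer players if she hedges more on each.

\begin{theorem}\label{thm:curve}
Fix $s\ge2$, $\eps\in(0,1)$ and $\beta\in(0,1/2)$. The Gaussian game $G_n$
satisfies the following.
\begin{enumerate}[(a)]
\item W.h.p., every complete assignment in which at least
$(1+\eps)m^*/(1-2\beta)$ players are $n^{-\beta}$-hedged is coherent.
\item Fix a set $M$ of at most $(1-\eps)m^*/(1-2\beta)$ players. Fix a complete
assignment that is pure outside $M$ and gives each player in $M$ an action of
probability at least $1-dn^{-\beta}$; for instance, it may give each of her other
actions probability $n^{-\beta}$. This assignment is w.h.p.\ incoherent.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use Proposition~\ref{prop:near} and Lemma~\ref{lem:hull} with the pair in
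Lemma~\ref{lem:param}(b). For large $n$,
\[
\delta=\frac{8sn^{-\beta}}{\ln n}+O\Big(\frac{(\ln n)^2}{n}\Big)\le n^{-\beta}.
\]

(b) Let $a_j$ be a most likely action of player $j$. The left side
of~\eqref{eq:bet} is at most $d|M|/\sqrt n=o(\sqrt n)$, so
Proposition~\ref{prop:far} applies.
\end{proof}

We end with two consequences. The first concerns an observer whose probabilities
are themselves random.

\begin{corollary}
Choose $p_1,\dots,p_n$ uniformly from the probability simplices, independently of
each other and of $G_n$. Then $p$ is w.h.p.\ coherent.
\end{corollary}

\begin{proof}
Each player is $\frac1{2s}$-hedged with probability $2^{-d}$, independently. By
the Chernoff bound, at least $2^{-s}n$ players are so hedged w.h.p. Apply
Theorem~\ref{thm:curve}(a) with $\beta=1/4$ and $\eps=1/2$.
\end{proof}

The second shows how the value of \PCEx\ jumps at the threshold.

\begin{corollary}
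Fix $\eps\in(0,1)$, a set $J$ of players of $G_n$, and actions $(a_j)_{j\in J}$.
Let $\psi=\bigwedge_{j\in J}a_j$ and $\Pi=\varnothing$. W.h.p.,
\[
\overline P(\psi)=
\begin{cases}
1&\text{if }\ n-|J|\ge(1+\eps)m^*,\\
e^{-\Theta(\sqrt n)}&\text{if }\ \lceil3\log_sn\rceil+1\le n-|J|\le(1-\eps)m^*.
\end{cases}
\]
\end{corollary}

\begin{proof}
The value $\overline P(\psi)$ is the maximum of $\prod_{j\in J}\sigma_j(a_j)$
over equilibria. The first case is Theorem~\ref{thm:scope}(a). In the second
case, Theorem~\ref{thm:scope}(b) and $x\le e^{x-1}$ give
$\overline P(\psi)\le e^{-c\sqrt n}$. Theorem~\ref{thm:conf}(a), with $B$ disjoint
from $J$, gives $\overline P(\psi)\ge(1-C/\sqrt n)^n$.
\end{proof}

\section{Related work}\label{sec:related}

Observable games and the problems \PCE\ and \PCEx\ are due to Preto, Ferm\'e and
Finger~\cite{PFF}. Their discussion of the PSAT experiments of Finger and
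De~Bona~\cite{FDB} prompted our questions. We know of no earlier proof of a
threshold for coherence in a random game.

Much of the work on random games with many players concerns pure equilibria. With
independent continuous utilities, their number is asymptotically Poisson with
mean one~\cite{RS}; Daskalakis, Dimakis and Mossel~\cite{DDM} treat graphical
games. Pure equilibria become abundant if ties are allowed~\cite{ACSZ} or if best
responses need only be approximate~\cite{PT}. Our equilibria are exact, and our
games have no ties.

The closest work on mixed equilibria is that of McLennan~\cite{McL}, who gives a
formula for the expected number of equilibria with each support. For two players
with many actions, McLennan and Berg~\cite{MB} find the growth rate of the
expectation, and Berg and Weigt~\cite{BW} study typical properties by methods of
statistical physics. An expectation can exclude equilibria from a region, as in
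Proposition~\ref{prop:far}. It cannot by itself show that a typical game has one
there. Proposition~\ref{prop:near} supplies this existence statement, uniformly
over the regions.

The second moment method was applied to zeros of large random polynomial systems
by Wschebor~\cite{Wsc} and Subag~\cite{Sub}. Subag proves that the total number
of zeros on a sphere concentrates, for rotation-invariant systems with no terms
of degree below two, and mentions multihomogeneous systems as a possible
extension. We borrow from his work the observation that the absence of those
terms makes correlations quadratic in the overlap. Reweighting a second moment,
and conditioning before computing it, are also established techniques; see
Achlioptas and Peres~\cite{AP} and Ding and Sun~\cite{DS}. Lemma~\ref{lem:local}
differs from the results of \cite{Wsc,Sub} in that it finds a zero of a
multihomogeneous system in a small prescribed region, subject to additional
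inequalities.

Finally, Dyer, F\"uredi and McDiarmid~\cite{DFM} determined how many independent
random points are needed for their convex hull to fill most of a cube. Our
Confidence Question is of the same kind, with the dependent set of equilibria in
place of independent points.

\section{Conclusions and future work}

In a large Gaussian game, knowing that play is at some mixed equilibrium tells an
observer very little. It imposes no restriction on the joint behavior of any
$n-(1+\eps)m^*$ players, and none on action probabilities that are all at least
$C/\sqrt n$. The first bound is asymptotically sharp, and the second is sharp up
to a constant factor.

Several questions remain. We have not shown that the transition in
Theorem~\ref{thm:conf} occurs at a single constant, or that the exceptional set
$B$ in its part~(a) can be removed at a comparable precision. Our proofs use the
rotational invariance of the Gaussian distribution, so other utility
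distributions need a further argument. We have also let every player interact
with every other, and it would be interesting to see how the thresholds depend on
the neighborhood size in random graphical games. Lastly, our proofs give no
efficient way to find the lottery that witnesses coherence.

\end{document}
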